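# Noise-Area-Adaptive Decentralized Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

When gradient noise depends on the model state, a uniform variance bound can overstate the difficulty of optimization, while the variance accumulated along a run describes one algorithm rather than the problem. We introduce an algorithm-independent measure, the *noise area* $\mathcal A_\varepsilon$, which integrates an envelope of the noise standard deviation over objective values. Consider unbiased, $L$-mean-square smooth oracles and an initial gap $\Delta$ on a synchronous network with $n$ nodes and diameter $D$. Our method, Audited Descent, finds an $\varepsilon$-stationary point with high probability once its budget reaches
$$\widetilde O\Big(D+\frac{DL\Delta}{\varepsilon^2}+\frac{L\mathcal A_\varepsilon}{n\varepsilon^3}\Big)$$
rounds. It is given $L$ and $\varepsilon$ but nothing about the noise, and it needs only finite variance at the initial point. For every $(L/\varepsilon)$-Lipschitz noise profile and $\varepsilon^2\le cL\Delta$, we prove a high-dimensional lower bound for all randomized algorithms, including those that know the profile. Up to logarithms, the noise terms match on every graph, and the whole bound matches on paths, rings and complete graphs. If the variance has an unknown uniform bound, $L$ and $\varepsilon$ can also be removed from the input.

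## 1 Introduction

In decentralized learning, nodes minimize an average objective using local stochastic gradients and messages to their neighbors. Under mean-square smoothness and a uniform variance bound $\sigma^2$, the optimal sample complexity has leading term $L\Delta\sigma/\varepsilon^3$ (Fang et al., 2018; Arjevani et al., 2023). This charges the worst noise to the entire descent, even if most of the descent is nearly noiseless.

Anonymous (2027) asks for guarantees that reflect the noise actually encountered. Assuming almost surely bounded noise, that paper obtains the rate $\widetilde O((1+\mathcal V_T^{1/4})/\sqrt T)$, where $\mathcal V_T$ is the expected variance accumulated in $T$ updates. As its authors note, $\mathcal V_T$ belongs to their algorithm's own trajectory. It grows with the time spent in noisy regions, so it does not determine how much time those regions require. This leads to our question: *What does a given pattern of state-dependent noise cost the best algorithm, and can that cost be attained without knowing the pattern?*

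We show that, up to logarithms, the product $\Delta\sigma$ should be replaced by the integral of the noise standard deviation over objective values.

There are three obstacles. First, samples cannot certify that a variance is small. A rare event can bias every estimate a method has seen and lead it uphill. Second, checking a single point against the worst noise can use the whole budget, although the noise may rise and fall many times. Third, standard hard instances do not tie their noise to the objective value, so they do not give a lower bound for a prescribed profile. Our contributions are:

- **Adaptation without variance estimation.** Audited Descent takes cheap steps that may be wrong. A hierarchy of increasingly accurate and increasingly rare audits checks the claimed decrease and discards steps when necessary.
- **Noise-area-adaptive convergence.** Theorem 1 gives the bound in the abstract, with linear speedup in the noise term. It needs no bounded noise, bounded variance or higher moments.
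- **A lower bound for every Lipschitz profile.** Theorem 2 shows that the integral is necessary, up to a logarithm, for each $(L/\varepsilon)$-Lipschitz profile separately. Knowing the profile therefore saves at most logarithmic factors in the noise term.

## 2 Related Work

### 2.1 Decentralized Optimization and Lower Bounds

Carmon et al. (2020) and Arjevani et al. (2023) prove the noiseless and uniform-variance lower bounds using chain functions. Network lower bounds split such a chain between distant nodes (Scaman et al., 2017; Lu & De Sa, 2021). We build on both constructions. We aggregate along a spanning tree, as do Scaman et al. (2017) and Tyurin & Richtárik (2024). Chen et al. (2026) treat variance that differs across *nodes*, whereas we study its variation across *states*.

### 2.2 State-Dependent Noise

Khaled & Richtárik (2023) analyze SGD with noise that grows with the objective gap. Fazla et al. (2026) obtain the optimal order $\varepsilon^{-4}$ under mean-square smoothness when the variance grows quadratically with distance. Both works fix a growth law. Zhang et al. (2022) estimate time-varying noise under restrictions on its variation. For convex problems, Ji & Lan (2026) adapt to local variances provided that estimates of them are accurate. Our method uses no growth law and no variance estimate.

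### 2.3 Adaptive Variance Reduction

STORM and its adaptive successors remove the noise level from the input (Cutkosky & Orabona, 2019; Levy et al., 2021; Liu et al., 2022; Jiang et al., 2024; see also Jiang et al., 2026). To our knowledge, no earlier method attains the minimax complexity for arbitrary unknown Lipschitz noise profiles, even on one node.

Several of our ingredients are known. We use the SPIDER estimator (Fang et al., 2018), a vector median (Nemirovski & Yudin, 1983; Hsu & Sabato, 2016), and grid search with validation (Attia & Koren, 2024). Hierarchical checking with rewinding resembles interactive coding (Schulman, 1992). The new parts are the audit of claimed decreases, the potential that pays for discarded work, and a hard instance whose noise is confined to prescribed objective values.

## 3 Preliminaries

### 3.1 Problem Formulation and Notation

We seek $x\in\mathbb R^d$ with $\|\nabla F(x)\|\le\varepsilon$, where
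$$F(x)=\frac1n\sum_{i=1}^nf_i(x)$$
and each $f_i$ is differentiable. Node $i$ has an oracle $g_i(x;\xi)$ with $\xi\sim\mathcal D_i$. The objectives and sampling laws may differ between nodes. Norms are Euclidean, and $c,C$ denote positive universal constants.

### 3.2 Assumptions

**Assumption 3.1 (Mean-square smoothness).** Each oracle is jointly measurable, and $\mathbb E\|g_i(x;\xi)-g_i(y;\xi)\|^2\le L^2\|x-y\|^2$ for all $i,x,y$.

**Assumption 3.2 (Unbiased sampling).** Samples are independent across draws and nodes, $\mathbb Eg_i(x;\xi)=\nabla f_i(x)$, and $\mathbb E\|g_i(x_0;\xi)\|^2<\infty$.

**Assumption 3.3 (Objective and initialization).** The nodes share a starting point $x_0$, and $F(x_0)-F_*\le\Delta$, where $F_*=\inf F$.

**Assumption 3.4 (Network and timing).** The graph is fixed, connected and undirected, and $D=\max\{1,\text{diameter}\}$. In a round, each node chooses at most two points and evaluates its oracle at them with one fresh sample. It then sends one vector to each neighbor, for use in the next round. Nodes know $n$, $D$ and their neighbors in a breadth-first spanning tree.

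By pipelining along the tree, $k$ network sums can be computed and broadcast in $O(k+D)$ rounds.

### 3.3 Noise Area

The noise standard deviation at $x$ is
$$\varsigma(x)=\Big(\frac1n\sum_i\mathbb E\|g_i(x;\xi)-\nabla f_i(x)\|^2\Big)^{1/2}.$$
This function is $L$-Lipschitz (Appendix A.1). For a starting point $x$, consider the descent region from Ekeland's (1974) variational principle,
$$\mathcal C_\varepsilon(x)=\{y:F(y)\le F(x)-\tfrac\varepsilon4\|y-x\|\}.$$
Define the noise envelope and the **noise area** by
$$\sigma_{\varepsilon,x}(h)=\sup_{y\in\mathcal C_\varepsilon(x)}\Big(\varsigma(y)-\frac L\varepsilon|F(y)-h|\Big)_+,\qquad \mathcal A_\varepsilon(x)=\int_{\mathbb R}\sigma_{\varepsilon,x}(h)\,dh.\tag{1}$$
The slope $L/\varepsilon$ is the fastest rate at which noise can change, per unit of objective value, along a curve of slope $\varepsilon$. The area is always finite because the descent region is bounded. Set
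$$\mathcal T_\varepsilon(x)=D+\frac{DL(F(x)-F_*)}{\varepsilon^2}+\frac{L\mathcal A_\varepsilon(x)}{n\varepsilon^3}.\tag{2}$$
We omit the argument when $x=x_0$.

A **profile** is an $(L/\varepsilon)$-Lipschitz function $\phi:[0,\Delta]\to[0,\infty)$. It need not be monotone, and any fixed nonnegative Lipschitz function is a profile for all small $\varepsilon$. Let $\mathcal P(\phi)$ be the class of problems that satisfy Assumptions 3.1–3.3 and
$$\varsigma(x)\le\phi\big(F(x_0)-F(x)\big)\quad\text{whenever }F(x)\le F(x_0).$$

## 4 Algorithm

### 4.1 Method Overview

The method has tiers $j=0,\dots,J$. Up to logarithms, a call at tier $j$ lasts $\tau_j$ rounds. It is reliable where $\varsigma\le\varepsilon s_j$. For a failure probability $\delta\in(0,1)$, set
$$\tau_j=4^jD,\qquad s_j=\sqrt{n\tau_j},\qquad k_j=\min\{4^j,\lceil s_j\rceil\},$$
$$\eta=\frac{\varepsilon}{8L},\qquad\theta=\frac1{8(J+1)},\qquad B=(48/\theta)^2,\qquad\varepsilon_j=(\tfrac12+2j\theta)\varepsilon.$$

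Every estimate is computed in $R$ copies from separate samples, where $R$ is the least odd integer with $R\ge2J+\log(1/\delta)$. Their *median* is the copy that centers the smallest ball containing more than half of the copies.

All nodes hold a common *path* $y_0,\dots,y_m$ with steps of length $\eta$. Step $t$ carries a *claim* $c_t>\eta\varepsilon/2$, which is the decrease it was expected to achieve. Write $\ell_t=c_1+\dots+c_t$.

### 4.2 Variance-Reduced Phase

$\mathrm{Phase}_j(y)$ initializes each copy to the network average of $B\tau_j$ stochastic gradients per node at $y$. It then repeats the following $k_j$ times.

1. Let $u$ be the median of the copies. If $\|u\|\le\varepsilon_j$, end the phase and mark it *flagged*.
2. Move to $y^+=y-\eta u/\|u\|$ with claim $\eta\|u\|$.
3. Add to each copy the network average of $B\lceil k_j/n\rceil$ fresh differences $g_i(y^+;\xi)-g_i(y;\xi)$ per node. Set $y\leftarrow y^+$.

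### 4.3 Audit

For a given path, $\mathrm{Audit}_j$ estimates the linearized decreases
$$E_t=\sum_{r=1}^t\langle\nabla F(y_{r-1}),y_{r-1}-y_r\rangle.$$
Each copy replaces $\nabla F(y_{r-1})$ by the network average of $\lceil B\tau_j/r\rceil$ fresh gradients per node. Let $\widehat E_t$ be the median of the resulting partial sums. Index $t$ *passes* if
$$|\widehat E_t-\ell_t|\le(2j+1)\theta\,\ell_t.\tag{3}$$
The audit keeps the longest prefix in which every index passes.

### 4.4 Complete Procedure and Costs

**Algorithm 1 (Audited Descent).** Output the last vertex $\widehat x$ of $\mathrm{Run}_J(x_0)$, where $\mathrm{Run}_j(x)$ does the following.

1. Let $P$ be the path with the single vertex $x$.
2. If $j\ge1$, repeat up to four times: call $\mathrm{Run}_{j-1}$ at the last vertex of $P$ and append its path. Make no further call after a flagged one. Then replace $P$ by $\mathrm{Audit}_j(P)$.
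3. Append $\mathrm{Phase}_j$, started at the last vertex of $P$.
4. Return $P$. The call is flagged exactly when the phase in step 3 is flagged.

The procedure always ends within $C(J+1)^4R\tau_J$ rounds (Lemma A.1). Given a budget $T$, we take the largest $J$ for which this bound is at most $T$. If there is none, we output $x_0$.

## 5 Convergence Analysis

### 5.1 Noise-Area-Adaptive Convergence

**Theorem 1 (Upper bound).** *Under Assumptions 3.1–3.4, run Algorithm 1 with inputs $L,\varepsilon,\delta$ and a budget*
$$T\ge C\,\mathcal T_\varepsilon\log^6(3\mathcal T_\varepsilon/\delta).$$
*Then, with probability at least $1-\delta$, we have $\widehat x\in\mathcal C_\varepsilon$ and $\|\nabla F(\widehat x)\|\le\varepsilon$. If $\delta\le1/T$, then also $\mathbb E\|\nabla F(\widehat x)\|\le2\varepsilon$.*

The method does not know $\mathcal T_\varepsilon$. The conclusion holds for every budget above the threshold.

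### 5.2 A Lower Bound for Every Profile

Let $D_*$ be the largest distance between two sets of at least $n/4$ nodes each, or $1$ if that distance is zero. We have $D_*=\Theta(D)$ on paths, rings and complete graphs.

**Theorem 2 (Lower bound).** *Let $\varepsilon^2\le cL\Delta$, and fix any profile $\phi$ and any connected graph. Consider a randomized algorithm in the model of Assumption 3.4 that may know $\phi$ and send messages of any size. Suppose it runs for at most*
$$c\left(\frac{D_*L\Delta}{\varepsilon^2}+\frac{\phi_{\max}^2}{n\varepsilon^2}+\frac{L\int_0^\Delta\phi}{n\varepsilon^3\log(3+\phi_{\max}/\varepsilon)}\right)$$
*rounds. Then, in sufficiently high dimension, there is a problem in $\mathcal P(\phi)$ on which its output has gradient norm at least $4\varepsilon$ with probability at least $3/4$.*

### 5.3 Noise Regimes and Round Complexity

**Corollary 1 (Noise regimes).** *The following bounds can be used in Theorem 1. None of the noise parameters is an input.*

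1. *On $\mathcal P(\phi)$, we have $\mathcal A_\varepsilon\le\int_0^\Delta\phi+\varepsilon\phi_{\max}^2/L$.*
2. *Suppose $\varsigma\le\bar\sigma$, and $\varsigma(x)=0$ unless $F(x)$ lies in one of $k$ intervals of total length $\Delta'$. Then $\mathcal A_\varepsilon\le\bar\sigma\Delta'+k\varepsilon\bar\sigma^2/L$.*
3. *If $\varsigma(x)\le\sigma_0+b\|x-x_0\|$ with $b\le L$, then*
$$\frac{L\mathcal A_\varepsilon}{\varepsilon^3}=O\Big(\frac{\sigma_0^2}{\varepsilon^2}+\frac{L\Delta\sigma_0}{\varepsilon^3}+\frac{Lb\Delta^2}{\varepsilon^4}\Big).$$

Thus, for $\varepsilon^2\le cL\Delta$ and $D_*=\Theta(D)$, the minimax number of rounds on $\mathcal P(\phi)$ is
$$\widetilde\Theta\left(\frac{L}{\varepsilon^2}\int_0^\Delta\Big(D+\frac{\phi(h)}{n\varepsilon}\Big)dh+\frac{\phi_{\max}^2}{n\varepsilon^2}\right),\tag{4}$$
and one algorithm attains it for all profiles.

Formula (4) determines when the noiseless rate is possible. Up to logarithms, this happens exactly when the mean of $\phi$ is $O(nD\varepsilon)$ and $\phi_{\max}^2=O(nDL\Delta)$. For a fixed profile with positive integral, the worst-case exponent remains $3$, however quickly the profile vanishes at the bottom.

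A short noisy stretch, on the other hand, does not slow the rest of the run. Take $n=D=L=\Delta=1$ and $\phi(h)=(1-|h-h_0|/\varepsilon)_+$ with $h_0\in[0,1]$ unknown. Then (4) is $\widetilde\Theta(\varepsilon^{-2})$, while the uniform-variance bound is $\varepsilon^{-3}$. A run that makes $\varepsilon^{-2}$ queries at unit variance, enough for one accurate gradient there, already has $\mathcal V_T\ge\varepsilon^{-2}$. For that run, a bound of order $\mathcal V_T^{1/4}/\sqrt T$ also requires $T\ge\varepsilon^{-3}$.

Restarts make steep regions cheap, and a grid search removes the remaining inputs. Define
$$\mathcal T^\star_\varepsilon=\sup\{\mathcal T_\alpha(x):\alpha\ge\varepsilon,\ x\in\mathcal C_\varepsilon,\ \|\nabla F(x)\|\le2\alpha\}.$$

**Corollary 2 (Restarts and unknown smoothness).** *Under Assumptions 3.1–3.4, $\mathcal T^\star_\varepsilon\le\mathcal T_\varepsilon$, and the following hold.*

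*(a) Suppose we are given $L$, $\varepsilon$ and an integer $K\ge1$ with $\|\nabla F(x_0)\|\le2^K\varepsilon$. A restarted method finds an $\varepsilon$-stationary point with probability at least $1-\delta$ whenever $T\ge CK\mathcal T^\star_\varepsilon\log^6(3K\mathcal T^\star_\varepsilon/\delta)$.*

*(b) Suppose $\varsigma\le\bar\sigma$ everywhere, $1/(nT)\le L\le nT$, and $\|\nabla F(x_0)\|\le nT$. There is a method whose only numerical inputs are $T,\delta,n,D$ with the following property. For every power of two $\varepsilon\in[1/(nT),nT]$ such that*
$$T\ge C\Big(\mathcal T^\star_\varepsilon+\frac{\bar\sigma^2}{n\varepsilon^2}\Big)\log^8(3nT/\delta),$$
*its output has gradient norm at most $2\varepsilon$ with probability at least $1-\delta$.*

For a fixed Lipschitz $\phi\le\bar\sigma$ and large $T$, part (b) gives the rate
$$\widetilde O\left(\sqrt{\frac{DL\Delta}T}+\Big(\frac{L\int_0^\Delta\phi}{nT}\Big)^{1/3}+\frac{\bar\sigma}{\sqrt{nT}}\right).$$
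If $\|\nabla F\|^2\ge2\mu(F-F_*)$ and $\varsigma^2\le a(F-F_*)$, part (a) needs only $\mathrm{polylog}(1/\varepsilon)$ rounds, without knowing $\mu$ or $a$.

### 5.4 Proof Overview

**1. Audit every prefix.** An audit is unreliable at very noisy points. However, as long as the earlier claims are accurate, the path stays in the descent region and below its starting value. A tier is therefore reliable until it first reaches an objective value whose noise is too high for it.

**2. Charge a failure to the noise that caused it.** If the four child calls are reliable, the parent keeps all their progress. Otherwise they reach a noisy objective value, and the parent keeps a constant fraction of the descent to it. A potential that spreads the noise envelope with the kernel $1/|h-h'|$ decreases by $\Omega(\tau_j)$ in both cases, with a constant independent of $j$.

**3. Confine the noise in the hard instance.** We modify a chain function so that its next hidden direction is visible only near one point. The objective value is nearly fixed there, so links can be made noisy according to any profile.

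## 6 Conclusion

Under mean-square smoothness, the cost of a Lipschitz noise profile is its integral over objective values, up to logarithms. This cost can be attained without knowing or estimating the variance. Our results are theoretical. The method stores its path, uses a spanning tree, and has large constants. Removing the logarithms and finding a gossip version with small memory remain open.

## A Complete Convergence Analysis

### A.1 Notation and Preliminaries

Write $\mathcal C,\sigma,\mathcal A,\mathcal T$ for the objects of Section 3.3 at $(\varepsilon,x_0)$. Put $\nu=\varepsilon^2/L$ and $\rho_j=2(j+1)\theta\le1/4$. Call $y$ *$j$-quiet* if $\varsigma(y)\le\varepsilon s_j$.

By Jensen's inequality, $F$ is $L$-smooth. The number $\varsigma(x)$ is the $L^2$ norm of $g_i(x;\xi)-\nabla f_i(x)$ for uniform $i$. Centering does not increase a second moment, so the triangle inequality and Assumption 3.1 show that $\varsigma$ is $L$-Lipschitz.

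The set $\mathcal C$ lies within distance $4\Delta/\varepsilon$ of $x_0$, and $x\in\mathcal C$ implies $\mathcal C_\varepsilon(x)\subset\mathcal C$. The envelope $\sigma$ is $(L/\varepsilon)$-Lipschitz with compact support, and $\varsigma(y)\le\sigma(F(y))$ for $y\in\mathcal C$. Lipschitz continuity gives, for $s\ge0$,
$$\sigma(h^*)\ge s\quad\Longrightarrow\quad\int_{|h-h^*|\le\varepsilon s/L}\sigma(h)\,dh\ge\varepsilon s^2/L.\tag{A.1}$$

### A.2 Auxiliary Lemmas

**Lemma A.1 (Costs).** *Algorithm 1 uses $O((J+1)^4R\tau_J)$ rounds and forms at most $16^J$ medians.*

*Proof.* By induction, a tier-$j$ call returns at most $(j+1)4^j$ steps and audits at most $j4^j$ steps. Since $k_jD\le\tau_j$ and $k_j^2/n\le4\tau_j$, its phase takes $O(RB\tau_j)$ rounds. Summing the harmonic batch sizes, its audit takes $O((j+1)RB\tau_j)$ rounds. Both counts include communication.

There are at most $4^{J-j}$ calls at tier $j$, and $B=O((J+1)^2)$. This gives the round count. The number of medians is at most $\sum_j4^{J-j}(j+1)4^j\le(J+1)^24^J\le16^J$. □

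The copies in a phase are dependent, because they jointly determine the path. The next lemma shows that the median still works.

**Lemma A.2 (Median of coupled martingales).** *For $a=1,\dots,R$, let $e^a_t=\sum_{r=1}^t\zeta^a_r$. Suppose that, conditionally on the past, $\zeta_r^1,\dots,\zeta_r^R$ are independent and centered, with second moments at most a deterministic $V_r$. Let $V>0$ satisfy $\sum_{r\le t}V_r\le V$. Then, with probability at least $1-4^{-R}$, the median of the $e_t^a$ has norm at most $24\sqrt V$.*

*Proof.* By conditional independence,
$$Z_r=\prod_{a=1}^R\Big(V+\|e_r^a\|^2+\sum_{r<r'\le t}V_{r'}\Big)$$
is a supermartingale. Hence $\mathbb EZ_t\le(2V)^R$. If at least half of the copies have norm above $8\sqrt V$, then $Z_t\ge(8V)^R$. By Markov's inequality, this has probability at most $4^{-R}$.

Otherwise, more than half of the copies have norm at most $8\sqrt V$. The majority ball around the median then has radius at most $16\sqrt V$ and contains one of these copies. □

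**Lemma A.3 (Accuracy at quiet points).** *With probability at least $1-\delta$, the following hold throughout the run.*

*(a) In every tier-$j$ phase that starts at a $j$-quiet point, every median $u$ is within $\theta\varepsilon$ of the current gradient.*

*(b) In every tier-$j$ audit, $|\widehat E_t-E_t|\le\theta\ell_t$ whenever $y_0,\dots,y_{t-1}$ are $j$-quiet.*

*Proof.* Condition on the history before the phase or audit. This history determines whether the quietness hypothesis holds.

For (a), the initial error of each copy has variance at most $\varepsilon^2s_j^2/(nB\tau_j)=\varepsilon^2/B$. Each of the at most $k_j$ updates adds a centered error of conditional variance at most $L^2\eta^2/(Bk_j)$. Set the increments to zero after the phase ends. Lemma A.2 applies with $V=2\varepsilon^2/B$, and $24\sqrt V\le\theta\varepsilon$.

For (b), since $\ell_t\ge t\eta\varepsilon/2$, the variance of each partial sum is at most
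$$\sum_{r\le t}\frac{\eta^2\varepsilon^2s_j^2\,r}{nB\tau_j}\le\frac{\eta^2\varepsilon^2t^2}B\le\frac{4\ell_t^2}B.$$
Lemma A.2 bounds the error by $48\ell_t/\sqrt B=\theta\ell_t$.

A union bound finishes the proof, because $16^J4^{-R}\le\delta$. □

The rest of the argument is deterministic on this event.

**Lemma A.4 (Accurate claims imply descent).** *Suppose a path starts at $x\in\mathcal C$ and $|E_t-\ell_t|\le\ell_t/4$. Then*
$$\tfrac12\ell_t\le F(x)-F(y_t)\le\tfrac32\ell_t\qquad\text{and}\qquad y_t\in\mathcal C.$$

*Proof.* Smoothness gives $|F(x)-F(y_t)-E_t|\le tL\eta^2/2=t\eta\varepsilon/16\le\ell_t/8$. Moreover, $\ell_t/2\ge t\eta\varepsilon/4\ge\frac\varepsilon4\|y_t-x\|$, so $y_t\in\mathcal C_\varepsilon(x)\subset\mathcal C$. □

Define the potential
$$\Psi(x)=\int_{F_*}^{F(x)}\left(\frac D\nu+\frac1{n\varepsilon\nu}\int_{\mathbb R}\frac{\sigma(h')}{\nu+|h-h'|}\,dh'\right)dh.$$

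**Lemma A.5 (Potential).** *We have $\Psi\ge0$ and $\Psi(x_0)<2\mathcal T\log(3\mathcal T)$. Suppose $w=F(x)-F(y)\ge k_j\nu/32$. Then $\Psi(x)-\Psi(y)\ge\tau_j/204$ in each of these cases:*

*(a) $k_j=4^j$;*

*(b) some $h^*\in[F(x)-3w,F(x)]$ satisfies $\sigma(h^*)\ge\varepsilon s_j/2$.*

*Proof.* Let $\Delta_0=F(x_0)-F_*$. Exchanging the integrals gives
$$\Psi(x_0)\le\frac{D\Delta_0}\nu+\frac{2\mathcal A}{n\varepsilon\nu}\log(1+\Delta_0/\nu).$$
Since $1+\Delta_0/\nu\le\mathcal T$, the first assertion follows.

In case (a), the term $D/\nu$ contributes at least $\tau_j/32$. If (a) fails, then $k_j\ge s_j$. In case (b), (A.1) shows that $\sigma$ has mass at least $\varepsilon\nu s_j^2/4$ within distance $\nu s_j/2\le16w$ of $h^*$. For $h'$ in that range and $h\in[F(y),F(x)]$,
$$\nu+|h-h'|\le32w+3w+16w=51w.$$
The potential therefore decreases by at least
$$\frac w{n\varepsilon\nu}\cdot\frac{\varepsilon\nu s_j^2}{4\cdot51w}=\frac{\tau_j}{204}.\qquad\square$$

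Let
$$h_j(x)=\sup\{h\le F(x):\sigma(h)>\varepsilon s_j\},\qquad\sup\emptyset=-\infty.$$
This is the first objective value below $F(x)$ that is too noisy for tier $j$. Every $y\in\mathcal C$ with $h_j(x)<F(y)\le F(x)$ is $j$-quiet. On a path from $x$, call index $t$ *$j$-covered* if $F(y_r)>h_j(x)$ for all $r<t$.

**Lemma A.6 (Recursive invariant).** *On the event of Lemma A.3, every call $\mathrm{Run}_j(x)$ with $x\in\mathcal C$ returns a path $y_0,\dots,y_m$ with the following properties.*

*(i) Every $j$-covered index satisfies $|E_t-\ell_t|\le\rho_j\ell_t$.*

*(ii) Suppose $F(y_t)>h_j(x)$ for all $t\le m$. If the call is flagged, then $\|\nabla F(y_m)\|\le\varepsilon_j+\theta\varepsilon$. Otherwise, $\Psi(x)-\Psi(y_m)\ge\tau_j/204$.*

*Proof of (i).* We induct on $t$, the case $t=0$ being trivial. Let $t\ge1$ be $j$-covered. All smaller indices are $j$-covered and satisfy the bound. By Lemma A.4, the vertices $y_0,\dots,y_{t-1}$ lie in $\mathcal C$ and have values in $(h_j(x),F(x)]$. They are therefore $j$-quiet.

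If step $t$ belongs to the audited part, it passed (3). Lemma A.3(b) then gives $|E_t-\ell_t|\le(2j+2)\theta\ell_t=\rho_j\ell_t$.

If step $t$ belongs to the final phase, that phase started at a $j$-quiet vertex. By Lemma A.3(a),
$$|E_t-E_{t-1}-c_t|\le\eta\theta\varepsilon\le2\theta c_t\le\rho_jc_t.\tag{A.2}$$
Adding this to the bound at $t-1$ proves (i).

*Proof of (ii).* We induct on $j$. By (i) and Lemma A.4, all vertices are $j$-quiet, so the final phase is accurate. This proves the assertion for a flagged call.

Suppose the call is not flagged. Its phase then takes $k_j$ steps, and each decreases $F$ by (A.2) and Lemma A.4. Moreover,
$$w:=F(x)-F(y_m)\ge\ell_m/2\ge k_j\nu/32.$$
If $j=0$, Lemma A.5(a) finishes the proof. Assume $j\ge1$, put $h^*=h_{j-1}(x)$, and let $P'$ be the concatenation of the child paths before the audit.

We first show that every $(j-1)$-covered index of $P'$ satisfies $|E_t-\ell_t|\le\rho_{j-1}\ell_t$. For the first child this is (i). Now suppose that all vertices up to and including the start $x'$ of a later child have values above $h^*$. The bounds for the earlier children add, so Lemma A.4 gives $x'\in\mathcal C$ and $h^*<F(x')\le F(x)$. Hence $h_{j-1}(x')=h^*$, and (i) applies to this child with the same threshold. Adding its bound proves the claim.

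The vertices before such an index are $(j-1)$-quiet, hence $j$-quiet. By Lemma A.3(b), the index passes (3), because $\rho_{j-1}+\theta=(2j+1)\theta$. Covered indices form an initial segment, so all of them survive the audit. There are two cases.

*Case 1: all vertices of $P'$ have values above $h^*$.* Nothing is discarded, and (ii) applies to every child. If a child were flagged, the gradient at the end of $P'$ would have norm at most $\varepsilon_{j-1}+\theta\varepsilon$. The first median of the final phase would then have norm at most $\varepsilon_j$, so the call would be flagged. Thus there are four unflagged children. Together they decrease $\Psi$ by at least $4\tau_{j-1}/204=\tau_j/204$, and the final phase decreases it further.

*Case 2: some vertex of $P'$ has value at most $h^*$.* The first such index $t$ is $(j-1)$-covered, so it survives. By Lemma A.4,
$$0\le F(x)-h^*\le F(x)-F(y_t)\le\tfrac32\ell_t\le\tfrac32\ell_m\le3w.$$
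Here $h^*$ is finite, and continuity gives $\sigma(h^*)\ge\varepsilon s_{j-1}=\varepsilon s_j/2$. Apply Lemma A.5(b). □

### A.3 Proof of Theorem 1

Let $J_0$ be the least integer $J_0\ge0$ with $\tau_{J_0}\ge408\,\mathcal T\log(3\mathcal T)$. Since $\tau_0=D\le\mathcal T$, we have $\tau_{J_0}=O(\mathcal T\log(3\mathcal T))$ and $J_0=O(\log(3\mathcal T))$. By Lemma A.1, the budget condition ensures $J\ge J_0$.

By (A.1), $(\max\sigma)^2\le L\mathcal A/\varepsilon\le\varepsilon^2n\mathcal T\le\varepsilon^2s_J^2$. Thus $h_J(x_0)=-\infty$, and Lemma A.6(ii) applies to the top call.

If that call were not flagged, it would decrease $\Psi$ by at least $\tau_J/204>\Psi(x_0)$, which is impossible. It is therefore flagged, and
$$\|\nabla F(\widehat x)\|\le\big(\tfrac12+(2J+1)\theta\big)\varepsilon\le\varepsilon.$$
Lemmas A.6(i) and A.4 give $\widehat x\in\mathcal C$.

On every outcome the path has at most $T$ steps. Hence
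$$\|\nabla F(\widehat x)\|\le\sqrt{2L(F(x_0)-F_*)}+T\varepsilon/8\le T\varepsilon,$$
which gives the expectation bound when $\delta\le1/T$. □

### A.4 Proofs of the Corollaries

*Corollary 1.* For part 1, Lipschitz continuity of $\phi$ gives $\sigma(F(x_0)-h)\le\phi(h)$ on $[0,\Delta]$. Outside that interval, the envelope lies under two triangles of height $\phi_{\max}$ and base $\varepsilon\phi_{\max}/L$. For part 2, bound the envelope by one trapezoid of height $\bar\sigma$ per interval. For part 3, we have $\varsigma\le\bar\sigma:=\sigma_0+4b\Delta/\varepsilon$ on $\mathcal C$, so $\mathcal A\le\bar\sigma\Delta+\varepsilon\bar\sigma^2/L$. □

*Corollary 2.* Let $\alpha\ge\varepsilon$ and $x\in\mathcal C$. Then $\mathcal C_\alpha(x)\subset\mathcal C$. The set $\{\sigma>s\}$ is the union over $y\in\mathcal C$ of the open intervals with center $F(y)$ and radius $\varepsilon(\varsigma(y)-s)_+/L$. Multiplying a radius by $\alpha/\varepsilon$ keeps that interval inside the $(\alpha/\varepsilon)$-dilate of its connected component. Integrating over $s$ gives $\mathcal A_\alpha(x)\le(\alpha/\varepsilon)\mathcal A$. Hence $\mathcal T_\varepsilon^\star\le\mathcal T_\varepsilon$.

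(a) Run Algorithm 1 successively with accuracies $\alpha=2^{K-1}\varepsilon,\dots,\varepsilon$, starting each run at the previous output. Give each run budget $\lfloor T/K\rfloor$ and failure probability $\delta/K$. By induction and Theorem 1, each run starts at some $x\in\mathcal C$ with $\|\nabla F(x)\|\le2\alpha$ and ends in $\mathcal C$ with gradient norm at most $\alpha$.

(b) Let $K=\lceil\log_2(2nT)\rceil$ and $Q=(2K+1)^2$. For each guess $\widehat L\in\{2^{-K},\dots,2^K\}$, run the restart scheme with accuracies $2^K,\dots,2^{-K}$. Give each of these $Q$ runs budget $\lfloor T/(2Q)\rfloor$ and failure probability $\delta/(2Q)$.

One guess lies in $[L,2L]$. Using it in place of $L$ does not increase the area and at most doubles (2). Hence, with probability at least $1-\delta/2$, one of the $Q$ outputs is $\varepsilon$-stationary.

Use the remaining rounds to estimate the gradient at every output by a median of $R'=\Theta(\log(Q/\delta))$ averages. By Lemma A.2, with probability at least $1-\delta/2$, all errors are at most $C\bar\sigma\sqrt{QR'/(nT)}\le\varepsilon/2$. Return the output with the smallest estimated norm. □

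Finally, suppose $\|\nabla F\|^2\ge2\mu(F-F_*)$ and $\varsigma^2\le a(F-F_*)$. If $\|\nabla F(x)\|\le2\alpha$, then $F(x)-F_*\le2\alpha^2/\mu$, and $\varsigma^2\le2a\alpha^2/\mu$ on $\mathcal C_\alpha(x)$. Therefore
$$\mathcal T^\star_\varepsilon\le D+\frac{2DL}\mu+\frac1n\Big(\frac{2L}\mu\sqrt{\frac{2a}\mu}+\frac{2a}\mu\Big),$$
which does not depend on $\varepsilon$.

## B Complete Lower-Bound Analysis

### B.1 A Chain with Localized Noise

Write $x=(x^1,\dots,x^M)$ with blocks in $\mathbb R^N$. Draw independent uniform vectors $v_l\in\{\pm N^{-1/2}\}^N$. Fix the following smooth functions, all with bounded derivatives:

- $\Gamma$ is nondecreasing, equals $0$ on $(-\infty,1/3]$, and equals $1$ on $[1/2,\infty)$.
- $q$ satisfies $0\le q\le5$, $0\le q'\le1$, and $q(y)=2+y$ on $[-1,2]$.
- $\beta$ is nonincreasing, equals $1$ on $(-\infty,1]$, and equals $0$ on $[2,\infty)$.
- $\gamma(y)=0$ for $|y|\le1/4$, and $\gamma(y)=2$ for $|y|\ge1/3$.

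Universal radii $r_0,r_1\ge1$ are chosen below. Let $\pi:\mathbb R^N\to\mathbb R^N$ be a smooth radial map that is the identity on the ball of radius $r_0$. Choose it $1$-Lipschitz, with $\|\pi\|\le r_0+1$ and with second derivative bounded independently of $N$. Put
$$y_0=1,\qquad y_l=\langle v_l,\pi(x^l)\rangle,\qquad o_l=(v_1,\dots,v_{l-1},0,\dots,0),$$
$$a_l=\Gamma(y_{l-1})\,\beta\Big(\sum_{m\ge l}\gamma(y_m)^2\Big),\qquad b_l=\beta(\|x-o_l\|/r_1).$$
Define
$$F_0(x)=\tfrac12\|x\|^2-\sum_{l=1}^M\Gamma(y_{l-1})q(y_l),\qquad G(x)=\sum_{l=1}^M(1-b_l)a_ly_l,\qquad F=F_0+G.$$
The correction $G$ removes the dependence on the next hidden vector $v_l$ when $x$ is far from $o_l$.

Given a set $S\subset\{1,\dots,M\}$ and $p\in(0,1]$, let $z\in\{0,1\}^N$ have independent Bernoulli($p$) entries. The oracle returns the gradient of
$$f(x;z)=F(x)-\sum_{l\in S}a_lb_l\langle\omega_l,\pi(x^l)\rangle,\qquad\omega_l=v_l\odot(z/p-\mathbf1).$$
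It is unbiased, and $\mathbb E\|\omega_l\|^2\le1/p$. The starting point is $0=o_1$.

**Lemma B.1 (Properties of the chain).** *The radii can be chosen so that the following hold with universal constants $C_1,C_2$.*

1. *If $y_M<1/2$, then $\|\nabla F(x)\|\ge1/4$ and $\|\nabla F_0(x)\|\ge1/4$.*
2. *Both $F$ and $F_0$ have initial gap at most $5M/2$.*
3. *The oracle is $(C_1/\sqrt p)$-mean-square smooth, and $\varsigma\le C_1/\sqrt p$.*
4. *If $\varsigma(x)\ne0$, then $|F(0)-F(x)-\frac52(l-1)|\le C_2$ for some $l\in S$.*
5. *Let $l\in S$. On the set where $|y_m|<1/4$ for all $m\ge l$, the oracle agrees with a map $g^{(l)}(x;z)$ that depends on the hidden vectors only through $v_1,\dots,v_{l-1}$ and $v_l\odot z$.*

*Proof.* If $a_l(x)\ne0$, then $l-1$ is the last index $m$ with $|y_m|\ge1/3$. So at most one $a_l$ is nonzero at any point. The functions $a_l$, $b_l$ and $1-b_l$ are smooth and nonnegative, so their gradients vanish wherever they do.

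The vectors $\nabla y_m$ are orthogonal and have norm at most one. Hence $\|\nabla\sum_{m\ge l}\gamma(y_m)^2\|\le C$ wherever this sum is at most $2$. It follows that one constant $C_0$, independent of both radii, bounds each of the following:

- every block of $\nabla F_0-x$;
- the full gradient $\nabla G$;
- the quantity $r_1\|\nabla b_l\|$.

Set $r_0=2C_0+1$ and $r_1=4C_0+3$.

*Part 1.* If some block of $x$ has norm above $r_0$, that block of either gradient has norm at least $1$. Otherwise, $y_k=\langle v_k,x^k\rangle$ has block gradient $v_k$ for every $k$. Let $m$ be the first index with $y_m<1/2$. Then $\Gamma(y_{m-1})=1$, and
$$\langle\nabla_mF_0,v_m\rangle\le y_m-q'(y_m)\le-1/2.$$
This settles the claim for $F_0$, and for $F$ when $\nabla G(x)=0$. In the remaining case, some $l$ has $a_l(x)\ne0$ and $\|x-o_l\|>r_1$.

If $m\le l-2$, the active term of $G$ depends on block $m$ only through $b_l$. Thus $\|\nabla_mG\|\le C_0/r_1\le1/4$, which suffices.

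If $m\ge l-1$, we compare $\nabla F_0$ with $x-o_l$ block by block.

- For $k\le l-2$, we have $\nabla_kF_0=x^k-q'(y_k)v_k$. Its norm is at least $\|x^k-v_k\|$, since either $q'(y_k)=1$, or $y_k>2$ and $q'(y_k)\le1$.
- For $k\ge l+1$, we have $\nabla_kF_0=x^k$.
- Each of the at most two other blocks differs from that of $x-o_l$ by at most $C_0+1$.

Therefore $\|\nabla F\|\ge r_1-2(C_0+1)-C_0\ge1$.

*Part 2.* Since $q(y_l)\le2+\|x^l\|$, each block contributes at least $-5/2$ to $F_0$. Also $|G|\le1/3$ and $F(0)=F_0(0)=-2$.

*Part 3.* The Hessian of $F_0$ is block tridiagonal with bounded blocks. The Hessian of $\sum_{m\ge l}\gamma(y_m)^2$ is block diagonal with bounded blocks. Consequently, each term of $G$ has a $C$-Lipschitz gradient. The gradient of each noise term has norm and Lipschitz constant at most $C\|\omega_l\|$. At any two points, at most two indices $l$ are active. This proves part 3 and shows that $F$ is $C$-smooth.

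*Part 4.* Nonzero noise requires $\|x-o_l\|<2r_1$ for some $l\in S$. Direct evaluation gives $F(o_l)=-2-\frac52(l-1)$ and $\|\nabla F(o_l)\|=1$. Now use smoothness.

*Part 5.* On the stated open set, the chain, correction and noise terms with index above $l$ vanish. Those with index below $l$ do not involve $v_l,\dots,v_M$, because the corresponding values of $\gamma$ are zero. The three terms with index $l$ sum to
$$-\Gamma(y_{l-1})\big(2+b_l\langle v_l\odot z/p,\pi(x^l)\rangle\big).$$
Let $g^{(l)}$ be the gradient of the resulting expression, defined for all $x$. □

**Lemma B.2 (Each noisy link takes many samples).** *Let $c_1=1/(200(r_0+1)^2)$, $p\le c_1$ and $w=\lfloor c_1/p\rfloor$. Suppose an algorithm uses fewer than $|S|w$ samples. Then its output satisfies $|y_M|<1/4$ with probability tending to one as $N\to\infty$, uniformly over algorithms.*

*Proof.* Order the samples by round and then by node, and treat the output as one more query. Divide the queries into consecutive groups of $w$. Write $S=\{l_1<l_2<\cdots\}$, and consider an auxiliary run in which group $k$ is answered by $g^{(l_k)}$.

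Let $U$ be the union of the supports of the masks $z$ in group $k$. Its size is binomial with mean at most $c_1N$, so $|U|\le2c_1N$ except with probability $O(1/N)$.

Condition on the algorithm's randomness, all masks, $v_1,\dots,v_{l_k-1}$, and the coordinates of $v_{l_k}$ in $U$. This determines every query in group $k$, while the remaining hidden coordinates are still independent signs. The coordinates in $U$ contribute at most $(r_0+1)\sqrt{2c_1}=1/10$ to $|y_{l_k}|$. The remaining contribution to each $y_m$ with $m\ge l_k$ is centered, with variance at most $(r_0+1)^2/N$.

The number of queries and blocks does not depend on $N$. By Chebyshev's inequality and a union bound, with probability tending to one, every query in every group $k$ has $|y_m|<1/4$ for all $m\ge l_k$. On that event, Lemma B.1(5) and induction on the queries show that the auxiliary and true runs coincide. □

### B.2 Proof of Theorem 2

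Let $T^*$ be the least number of rounds for which some algorithm avoids the conclusion of the theorem. We bound $T^*$ from below with three constructions. In each, we take $N$ large and then fix the hidden vectors by averaging.

**Step 1: communication.** Choose sets $U_0,U_1$ of at least $n/4$ nodes each that attain $D_*$. If $D_*=1$, both may be the whole network. Use exact gradients of
$$f_i(x)=\tfrac12\|x\|^2-\sum_{l=1}^M\frac{n\,\mathbf 1[i\in U_{l\bmod2}]}{|U_{l\bmod2}|}\,\Gamma(y_{l-1})q(y_l).$$
These functions are $C$-smooth and average to $F_0$.

Group the rounds into windows of length $D_*$. In an auxiliary run, omit all links with index above $l$ during window $l$. A query in that window is then independent of $v_{l+1},\dots,v_M$. If it is made in $U_{(l+1)\bmod2}$, it is also independent of $v_l$, because no answer involving $v_l$ can have reached it yet.

By Chebyshev's inequality, with probability tending to one, every omitted link held by a querying node vanishes near its query. The auxiliary and true runs then coincide. After at most $(M-1)D_*$ rounds, the auxiliary output is independent of $v_M$, so it has $|y_M|<1/4$ with probability tending to one.

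Rescale to $16\varepsilon\lambda f_i(x/\lambda)$, with $\lambda=C\varepsilon/L$ chosen to give smoothness $L$. Take $M=\lfloor\Delta/(40\varepsilon\lambda)\rfloor$, which is at least $2$ because $\varepsilon^2\le cL\Delta$. The problem is noiseless and lies in $\mathcal P(\phi)$. Lemma B.1(1) gives
$$T^*\ge cD_*L\Delta/\varepsilon^2.\tag{B.1}$$

**Step 2: the case $\phi_{\max}\le2L\Delta/\varepsilon$.** Let $m(H)$ be the Lebesgue measure of $\{\phi\ge H\}$, and put $C_3=16(C_2+5)+1$. For $0<H\le\phi_{\max}$, define
$$s=\frac H{C_3},\qquad p=\Big(\frac{16C_1\varepsilon}s\Big)^2,\qquad\lambda=\frac sL,\qquad u=16\varepsilon\lambda,\qquad M=\Big\lfloor\frac{2\Delta}{5u}\Big\rfloor.$$
Then $M\ge1$. Moreover, $p\le c_1$ when $H\ge C_4\varepsilon$, for a universal $C_4\ge1$. For such $H$, give every node the sample function $u\,f(x/\lambda;z)$. By Lemma B.1, its mean-square smoothness is at most $L$, its gap is at most $\Delta$, and its noise is at most $s$.

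Put $d_l=\frac52(l-1)u$. The intervals $[d_l,d_l+5u]$ with $l\le M$ cover $[0,\Delta]$. Let $S$ consist of the indices whose interval meets $\{\phi\ge H\}$, so that $|S|\ge m(H)/(5u)$.

By Lemma B.1(4), noise occurs only where the depth $F(x_0)-F(x)$ of the rescaled objective is within $C_2u$ of some $d_l$ with $l\in S$. At any such depth in $[0,\Delta]$,
$$\phi\ge H-\frac L\varepsilon(C_2+5)u=s.$$
Thus the problem lies in $\mathcal P(\phi)$. Lemmas B.1(1) and B.2 give
$$nT^*\ge|S|\lfloor c_1/p\rfloor\ge c\,\frac{L\,H\,m(H)}{\varepsilon^3}\qquad(C_4\varepsilon\le H\le\phi_{\max}).\tag{B.2}$$
Integrating over $H$,
$$\int_0^\Delta\phi=\int_0^{\phi_{\max}}m(H)\,dH\le C_4\varepsilon\Delta+\frac{Cn\varepsilon^3T^*}L\log(3+\phi_{\max}/\varepsilon).$$
By (B.1), the first term on the right is absorbed by the second. This gives the integral term of the theorem.

Lipschitz continuity also gives $m(\phi_{\max}/2)\ge\varepsilon\phi_{\max}/(2L)$. If $\phi_{\max}\ge2C_4\varepsilon$, then (B.2) yields $nT^*\ge c\phi_{\max}^2/\varepsilon^2$. Otherwise that inequality follows from (B.1).

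**Step 3: the case $\phi_{\max}>2L\Delta/\varepsilon$.** Now $\phi\ge\phi_{\max}/2$ everywhere, and $L\varepsilon^{-3}\int\phi\le\phi_{\max}^2/\varepsilon^2$. It remains to prove $nT^*\ge c\phi_{\max}^2/\varepsilon^2$.

Give every node the objective $\frac L2\|x\|^2-16\varepsilon\langle v_1,x\rangle$ on $\mathbb R^N$, with oracle
$$Lx-16\varepsilon\,v_1\odot z/p,\qquad p=(32\varepsilon/\phi_{\max})^2.$$
The condition $\varepsilon^2\le cL\Delta$ ensures that $p\le c_1$ and that the gap is at most $\Delta$. The noise is at most $\phi_{\max}/2$, so the problem lies in $\mathcal P(\phi)$.

Apply the conditioning argument of Lemma B.2 to a single group. With fewer than $\lfloor c_1/p\rfloor$ samples, the output satisfies $|\langle v_1,\widehat x\rangle|\le\|\widehat x\|/4$ with probability tending to one. Its gradient norm is then at least $16\varepsilon\sqrt{15}/4\ge4\varepsilon$. Hence $nT^*\ge\lfloor c_1/p\rfloor\ge c\phi_{\max}^2/\varepsilon^2$.

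Combining the three steps and decreasing $c$ proves the theorem. □

## C Relationship to Existing Analyses

**Comparison with cumulative variance.** The quantity $\mathcal V_T$ sums variance over time, whereas $\mathcal A_\varepsilon$ integrates standard deviation over objective values. Under a uniform variance bound, Corollary 2(b) improves the $T^{-1/4}$ rate of Anonymous (2027) to $(nT)^{-1/3}$ in the leading term, up to logarithms, and it drops almost sure boundedness.

We do not claim a better bound on every instance. The result of Anonymous (2027) has no growing logarithm when $\mathcal V_T$ is bounded, needs no horizon, and uses a mixing matrix in place of a tree. Its trajectory may also avoid noisy points that contribute to (1).

**Scope.** A flag certifies stationarity only when the budget meets the threshold of Theorem 1, which the method cannot check. Theorem 2 is a minimax statement for each profile, so individual problems can be easier, as Corollary 2(a) shows. The communication terms of the two theorems match only when $D_*=\Theta(D)$. The noise terms match, up to logarithms, on every connected graph.
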